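# Lower Bounds and Poisson Weights for the Hybrid Euler Discretization of Accelerated Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang & Gu (2018) derived a two-sequence algorithm, ASMD, by hybrid Euler discretization of accelerated mirror descent dynamics. They needed a third sequence to prove an accelerated rate. We ask how fast ASMD can be made by changing its weights, for unconstrained Euclidean problems with condition number $\kappa$ and exact gradients. We construct one function and one initial pair on which every nonnegative weight sequence needs $\Omega(\kappa^{2/3})$ steps, provided that the Lyapunov function stays below a fixed multiple of its initial value. The weights may be random, adaptive, or chosen with full knowledge of the function. Independent exponential weights attain this bound. For deterministic weights in $[0,1/2]$ that are fixed in advance, the best worst-case rate is only $\exp(-\Theta(k/\kappa))$. This last result needs no restriction on the intermediate iterates.

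## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$

where $f$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and condition number $\kappa=L/\mu$. Xu et al. (2018) proposed continuous-time dynamics for this problem and three discretizations. With the squared Euclidean distance generating function and exact gradients, their hybrid discretization (ASMD, their Algorithm 2) reads

$$x_{k+1}=\frac{x_k+\tau_ky_k}{1+\tau_k},\qquad y_{k+1}=(1-\tau_k)y_k-\frac{\tau_k}{\mu}\big(\nabla f(x_{k+1})-\mu x_{k+1}\big). \tag{1.2}$$

The weights $\tau_k=(A_{k+1}-A_k)/A_k\ge0$ are the only tuning parameters. Up to the factor $A_k$, their Lyapunov function is

$$\mathcal E_k=f(x_k)-f(x^*)+\frac\mu2\|y_k-x^*\|^2. \tag{1.3}$$

For $\tau_k=2/k$ and a bounded domain, they prove an $O(1/k)$ bound that does not improve when the gradient noise vanishes (their Theorem 5.3 and Remark 5.4). They obtain acceleration by adding a gradient step as a third sequence. With such a step, Nesterov's method satisfies $\mathcal E_k\le(1-\kappa^{-1/2})^k\mathcal E_0$ (Nesterov, 2013). This leaves open whether better weights could make the third sequence unnecessary.

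**Our Contributions:** The lower bounds below use exact gradients and the Euclidean geometry, so they also limit guarantees for any larger class. The upper bounds are for unconstrained Euclidean problems only.

- For every $K\ge1$ we construct a single instance, with $y_0\neq x_0$, that is hard for all weights. Any weights that keep $\mathcal E_i\le K\mathcal E_0$ need more than $c_K\kappa^{2/3}$ steps to bring the function gap below $\mathcal E_0/100$ (Theorem 4.1).
- Independent exponential weights give $\mathcal E_k=O(e^{-ck\kappa^{-2/3}}\mathcal E_0)$ from every initial pair. This holds in expectation, and simultaneously for all $k$ with any fixed probability below one (Theorem 5.1). Hence $2/3$ is the optimal exponent for guarantees of the latter kind.
- For any horizon $k$ and any predetermined weights in $[0,1/2]$, some instance with $y_0=x_0$ has function gap at least $ce^{-Ck/\kappa}\mathcal E_0$ (Theorem 6.1). Constant weights match this, so randomization strictly improves the exponent.

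Section 2 discusses earlier work and Section 3 collects preliminaries. Sections 4, 5 and 6 treat arbitrary, random and predetermined weights. Section 7 concludes.

**Notation** Norms are Euclidean. We write $s_+=\max\{s,0\}$, and $a\wedge b=a_1b_2-a_2b_1$ on $\mathbb R^2$. Inequalities between vectors are coordinatewise. The Bregman divergence is $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. The positive constants $c,C$ may change from line to line.

## 2. Related Work

Eliminating $y_k$ turns (1.2) into a heavy-ball method (Polyak, 1964), with step size $\tau_k\tau_{k+1}/(\mu(1+\tau_{k+1}))$ and momentum $\tau_{k+1}(1-\tau_k)/(\tau_k(1+\tau_{k+1}))$. The momentum can be arbitrarily large. Shi et al. (2019) proved a non-accelerated rate for a similar discretization on a uniform grid.

For constant heavy-ball parameters, Lessard et al. (2016) found a cycle, and Goujaud et al. (2023) ruled out acceleration for every tuning. As in Theorem 4.1, the latter work chooses the initial velocity adversarially. Hernanz (2026) determined the best constant in the resulting rate $1-\Theta(1/\kappa)$. These results do not cover varying parameters, which can improve the exponent even for gradient descent (Altschuler & Parrilo, 2025).

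Two recent papers on smooth convex functions are closest to ours.

Ma & Zhang (2026) proved a lower bound $\Omega(k^{-(1+\sqrt5)/2}/\log k)$ for predetermined heavy-ball schedules with momenta in $[0,1)$. It does not apply to random or adaptive schedules. Section 6 uses a chain of one-sided penalties like theirs, which they adapt from work of Jung et al. Our new ingredient there is a two-dimensional link that gains energy from short steps.

He & Zhang (2026) obtained the rate $O(k^{-3/2})$ with randomized heavy-ball schedules. The idea that random time grids give this exponent is theirs, and Theorem 5.1 is a strongly convex counterpart. They choose evaluation times and gradient weights separately, which (1.2) does not permit. We know of no earlier lower bound that matches this exponent for random or adaptive weights.

Poisson clocks were used for acceleration by Even et al. (2021), whose method keeps the extra gradient step. Zhang & Cutkosky (2024) used exponential step lengths to turn a sampled derivative into an exact expected increment. Modified energies are standard in geometric integration (Hairer et al., 2006), and bump perturbations are standard in lower bounds for quadrature.

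## 3. Preliminaries

An *instance* is a triple $(f,x_0,y_0)$ in some finite dimension, with $f$ as in (1.1) and $\mathcal E_0>0$. In all proofs we normalize $\mu=1$, $x^*=0$ and $f(x^*)=0$.

### 3.1. Mechanical Form

Let $P\ge0$ be convex and $\bar\Lambda$-smooth with $P(0)=0$, and put $\varepsilon=\sqrt{\bar\Lambda/(\kappa-1)}$. Then $f(x)=\frac12\|x\|^2+P(x/\varepsilon)$ is $1$-strongly convex and $\kappa$-smooth. With $q_l=x_l/\varepsilon$ and $h_l=\tau_l/\varepsilon$, (1.2) becomes

$$q_{l+1}=\frac{q_l+h_ly_l}{1+\tau_l},\qquad y_{l+1}=(1-\tau_l)y_l-h_l\nabla P(q_{l+1}), \tag{3.1}$$

and $\mathcal E_l=P(q_l)+\frac{\varepsilon^2}2\|q_l\|^2+\frac12\|y_l\|^2$. We call $q$ the position and $y$ the velocity. Step $l$ leads from index $l$ to index $l+1$. It has length $h_l$ and starts at time $t_l=\sum_{i<l}h_i$.

### 3.2. A One-step Inequality

**Lemma 3.1.** Let $(x,y)\mapsto(x^+,y^+)$ be a step of (1.2) with weight $\tau\geq0$, and let $\widetilde{\mathcal E}=f(x^+)+\frac12\|y\|^2$. Then

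$$\mathcal E^+\le\mathcal E-\tau\widetilde{\mathcal E}+\frac{\tau^2}2\|\nabla f(x^+)+y-x^+\|^2-D_f(x,x^+).$$

*Proof.* Let $g=\nabla f(x^+)$. Then $x^+-x=\tau(y-x^+)$ and $y^+-y=-\tau(g+y-x^+)$. Expanding $\mathcal E^+-\mathcal E$ gives the last two terms of the claim, plus $-\tau(\langle g,x^+\rangle+\|y\|^2-\langle y,x^+\rangle)$. This is at most $-\tau\widetilde{\mathcal E}$, because $\langle g,x^+\rangle\ge f(x^+)+\frac12\|x^+\|^2$. ∎

**Remark 3.2.** Since $\|g-x^+\|^2\le2(\kappa-1)f(x^+)$, we have $\frac12\|g+y-x^+\|^2\le\kappa\widetilde{\mathcal E}$. For $\tau=1/(2\kappa)$ this gives $\mathcal E^+\le\mathcal E-\tau\widetilde{\mathcal E}/2$ and $\mathcal E^+\le3\widetilde{\mathcal E}$. Constant weights therefore achieve the familiar non-accelerated rate $\mathcal E_k\le(1+1/(12\kappa))^{-k}\mathcal E_0$.

## 4. A Lower Bound for Arbitrary Weights

**Theorem 4.1.** For every $K\ge1$ there is $c_K>0$ with the following property. For every $\kappa$ there is an instance such that, for all $k\le c_K\kappa^{2/3}$ and all $\tau_0,\dots,\tau_{k-1}\ge0$,

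$$\max_{i\le k}\mathcal E_i>K\mathcal E_0\qquad\text{or}\qquad f(x_k)-f(x^*)\ge\mathcal E_0/100 .$$

**Remark 4.2.** The instance is chosen before the weights. The theorem thus applies to every realization of every rule for choosing them, including line searches whose cost is not counted. If a run on this instance satisfies $\mathcal E_i\le Ke^{-i/N}\mathcal E_0$ for all $i$, then $N\log(100K)+1>c_K\kappa^{2/3}$.

The instance has five rotating *clocks*, whose joint position never returns to a cell of a fine grid after leaving its vicinity. Each cell has its own oscillator, which is pushed when the clocks visit that cell. A long step delivers a large impulse before the oscillator has moved, so the clocks pay almost nothing for the energy it receives.

### 4.1. The Instance

In this section $c$ and $C$ depend only on $K$. We may assume that $\kappa$ is large in terms of $K$. Otherwise a small $c_K$ forces $k=0$, and $f=\frac12x^2$ with $x_0=y_0=1$ suffices. Set

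$$\bar\Lambda=2,\qquad \ell=\varepsilon^{1/3},\qquad \omega_a=\varepsilon^{a/4}\ \ (a=0,\dots,4),\qquad R=\sqrt{40K}.$$

Let $\mathcal N$ be the set of nonzero $\nu\in\mathbb Z^{10}$ with $\|\nu\|_\infty\le R/\ell+1$. The position $q$ consists of a free coordinate in $\mathbb R$, a reference oscillator $o\in\mathbb R^2$, clocks $q^0,\dots,q^4\in\mathbb R^2$, and cell oscillators $w\in\mathbb R^{\mathcal N}$. Write $z^a=\omega_aq^a$ and $z=(z^0,\dots,z^4)\in\mathbb R^{10}$.

Fix a smooth $\chi:\mathbb R^{10}\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^{10}$ and is supported in $(-1,1)^{10}$. Define

$$P=\frac12\big(\|o\|^2+\|z\|^2+\|w\|^2\big)+\alpha\ell^2\sum_{\nu\in\mathcal N}\chi(z/\ell-\nu)\sin(w_\nu/\ell). \tag{4.1}$$

At most $2^{10}$ terms of the sum are nonzero near any point. For a small absolute constant $\alpha$, the perturbation therefore has Hessian of norm at most $1/2$ in $(z,w)$. Its value and gradient vanish at the origin. Hence $P$ is convex and $2$-smooth in $q$, and $P\ge\frac14(\|o\|^2+\|z\|^2+\|w\|^2)$.

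The free coordinate starts with $x$-value $1$ and velocity $0$. Each of $o,z^0,\dots,z^4$ starts at $(1,0)$, and the corresponding block of $y_0$ is $(0,1)$. The cell oscillators start at $0$ with velocity $0$. Then $\mathcal E_0\le10$.

### 4.2. Proof of Theorem 4.1

Assume that $\mathcal E_i\le K\mathcal E_0$ for all $i\le k$. Then $\|o_i\|,\|z_i\|,\|y_i\|\le R$. Let $\gamma\le1/4$ be a small constant, to be chosen in terms of $K$. The constants $c,C$ do not depend on $\gamma$.

If $t_k\le\gamma/\varepsilon$, the free coordinate of $x_k$ is at least $e^{-\gamma}$, so $f(x_k)\ge\mathcal E_0/100$. Otherwise, let $n<k$ be the last index with $t_n\le\gamma/\varepsilon$. We derive a contradiction when $k\ell^4$ is small enough. This suffices, because $\ell^4=(2/(\kappa-1))^{2/3}$.

**Step 1: the linear dynamics are bounded.** For the scalar potential $q^2/2$, step $l$ multiplies $(q,y)^\top$ by

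$$T_l=\frac1{1+\tau_l}\begin{pmatrix}1&h_l\\-h_l&1-\tau_l^2-h_l^2\end{pmatrix},\qquad\det T_l=\frac{1-\tau_l}{1+\tau_l}.$$

The rows of $M_i=T_{i-1}\cdots T_0$ are the position and velocity of $o$. Thus $\|M_i\|\le C$ for $i\le k$. For $i\le n$ we have $\det M_i\ge1-2\gamma$, so $\|M_i^{-1}\|\le C$.

It follows that $T_l=M_{l+1}M_l^{-1}$ is bounded for $l\le n$. Its lower right entry is $1-\tau_l-h_l^2/(1+\tau_l)$. Hence $h_l\le C$ for $l\le n$, and $t_n\ge\gamma/(2\varepsilon)$.

**Step 2: the clocks separate distant times.** Clock $a$ obeys

$$z^a_{l+1}-z^a_l=\omega_ah_ly^a_l-\tau_lz^a_{l+1},\qquad y^a_{l+1}=(1-\tau_l)y^a_l-\omega_ah_l(z^a_{l+1}+r^a_{l+1}), \tag{4.2}$$

where $r=\alpha\ell\sum_\nu\nabla\chi(z/\ell-\nu)\sin(w_\nu/\ell)$ has norm at most $C\ell$. Its angular momentum $J^a_l=z^a_l\wedge y^a_l$ satisfies $J_0^a=1$ and

$$J^a_{l+1}=\frac{1-\tau_l}{1+\tau_l}J^a_l-\omega_ah_l\,z^a_{l+1}\wedge r^a_{l+1}. \tag{4.3}$$

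We claim that for $i\le j\le n$,

$$\min_aJ_i^a\ge\tfrac12\quad\text{and}\quad\|z_j-z_i\|_\infty\le2\ell\qquad\Longrightarrow\qquad t_j-t_i\le12R\ell. \tag{4.4}$$

Put $s=t_j-t_i$, and take the smallest $a$ with $\omega_as\le\gamma$. It exists because $\omega_4=\varepsilon$. Since $\tau_l\le\omega_ah_l$, (4.2) shows that $z^a$ and $y^a$ move by at most $C\omega_as$ between indices $i$ and $j$. Sum the first equation of (4.2) and take the wedge product with $z_i^a$. For small $\gamma$ this gives

$$z_i^a\wedge z_j^a\ge\omega_asJ_i^a-C(\omega_as)^2\ge\omega_as/4 .$$

The left side is at most $R\|z_j^a-z_i^a\|\le3R\ell$, so $\omega_as\le12R\ell$. If $a\ge1$, minimality would give $\omega_as>\gamma\varepsilon^{1/4}>12R\ell$ for large $\kappa$. Thus $a=0$, which proves (4.4).

**Step 3: the clocks keep rotating.** Say that step $l<n$ *visits* $\nu$ if $z_{l+1}/\ell-\nu\in(-1,1)^{10}$. Let $i_\nu$ be the first step that visits $\nu$. Write $\chi_{l,\nu}=\chi(z_{l+1}/\ell-\nu)$, and let $v_\nu$ be the velocity of $w_\nu$. By (3.1), for $j\le n$,

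$$\binom{w_{\nu,j}}{v_{\nu,j}}=-\alpha\ell\sum_{l<j}h_l\chi_{l,\nu}\cos(w_{\nu,l+1}/\ell)\,M_jM_{l+1}^{-1}\binom01 . \tag{4.5}$$

We show by induction that $J^a_j\ge1/2$ for all $a$ and all $j\le n$. Suppose this holds up to an index $j<n$, and let step $l\le j$ visit $\nu$. By (4.4),

$$t_{l+1}-t_{i_\nu+1}\le C\ell. \tag{4.6}$$

By (4.5), $|v_\nu|\le C\ell(h_{i_\nu}+\ell)$ up to index $l+1$. Since $w_{\nu,i_\nu+1}=0$, it follows that

$$|w_{\nu,l+1}|\le C\ell^2(h_{i_\nu}+\ell). \tag{4.7}$$

A visit to $\nu$ contributes at most $C|w_{\nu,l+1}|$ to $\|r_{l+1}\|$. So the first visit contributes nothing, and by (4.6) the later visits have total length at most $C\ell$. Each step visits at most $2^{10}$ cells. Therefore

$$\sum_{l\le j}h_l\|r_{l+1}\|\le C\ell^3\sum_{\nu\text{ visited}}(h_{i_\nu}+\ell)\le C\ell^3(t_n+k\ell)\le C(\gamma+k\ell^4).$$

By (4.3), $J^a_{j+1}\ge1-2\gamma-C(\gamma+k\ell^4)$. This is at least $1/2$ when $\gamma$ and $k\ell^4$ are small, which completes the induction. We now fix $\gamma$.

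**Step 4: the cell oscillators gain energy.** For every visit, (4.7) and Step 1 give $\cos(w_{\nu,l+1}/\ell)\ge1/2$. Also, (4.6) gives $M_{i_\nu+1}M_{l+1}^{-1}=I+O(\ell)$.

Take $j=n$ in (4.5), multiply by the bounded matrix $M_{i_\nu+1}M_n^{-1}$, and read off the second coordinate. All terms have the same sign, so

$$w_{\nu,n}^2+v_{\nu,n}^2\ge c\ell^2\Big(\sum_{l<n}h_l\chi_{l,\nu}\Big)^2\ge c\ell^2\sum_{l<n}h_l^2\chi_{l,\nu}^2 .$$

By Step 3, $1/(2R)\le\|z_{l+1}\|\le R$. A lattice point $\nu$ nearest to $z_{l+1}/\ell$ thus belongs to $\mathcal N$ and has $\chi_{l,\nu}=1$. Summing over $\nu$ and using Cauchy–Schwarz,

$$\mathcal E_n\ge c\ell^2\sum_{l<n}h_l^2\ge\frac{c\ell^2t_n^2}k\ge\frac{c\gamma^2}{k\ell^4}.$$

For small $k\ell^4$ this exceeds $10K$, a contradiction. ∎

## 5. ASMD with Poisson Weights

We now show that Theorem 4.1 is tight, by taking the weights to be the gaps of a Poisson process. We also allow a stochastic gradient $G$. Conditionally on the past and on the current weight, it is unbiased with variance at most $\sigma^2$.

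**Algorithm 1** ASMD with Poisson Weights

1. **Input:** $x_0,y_0,\mu,\bar\tau$.
2. **for** $k=0,1,\dots$ **do**
3. &emsp;Draw $\tau_k$ independently from the exponential law with mean $\bar\tau$.
4. &emsp;Apply (1.2), with $G(x_{k+1};\xi_{k+1})$ in place of $\nabla f(x_{k+1})$.
5. **end for**

**Theorem 5.1.** There are absolute constants $c_0,C$ such that, for $0<\bar\tau\le c_0\kappa^{-2/3}$ and every instance, Algorithm 1 satisfies

$$\mathbb E[\mathcal E_k]\le3e^{-\bar\tau k/3}\mathcal E_0+C\bar\tau\sigma^2/\mu .$$

If $\sigma=0$, then for any $p\in(0,1)$, with probability at least $1-p$,

$$\mathcal E_k\le(3/p)e^{-\bar\tau k/3}\mathcal E_0\quad\text{for all }k.$$

*Proof.* In this proof, set

$$\varepsilon=\kappa^{-1/2},\quad q=x/\varepsilon,\quad v=y-x,\quad h=\tau/\varepsilon,\quad F(q)=f(\varepsilon q).$$

Then $F$ is convex and $1$-smooth, and $\|\nabla F(q)\|^2+\|v\|^2\le C\mathcal E$. The variable $h$ is exponential with mean $\eta=\bar\tau/\varepsilon\le c_0\varepsilon^{1/3}$.

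Let $S_1,S_2,\dots$ be the partial sums of independent copies of $h$. Define

$$m_n(q,v)=\mathbb E\|\nabla F(q+S_nv)\|^2,\qquad\mathcal H(q,v)=F(q)+\tfrac12\|v\|^2,$$

$$\mathcal C(q,v)=\mathbb EF(q+S_1v)-F(q)+\frac{\eta^2}2(m_3-m_2).$$

We have $|\mathcal C|\le C\eta\mathcal E$. For small $c_0$, the modified Lyapunov function $\Phi=\mathcal E+\mathcal C$ thus lies between $\mathcal E/2$ and $3\mathcal E/2$.

**The undamped step.** Put $g(s)=\nabla F(q+sv)$, $q'=q+hv$ and $v'=v-hg(h)$. We claim that

$$\mathbb E\,(\mathcal H+\mathcal C)(q',v')\le(\mathcal H+\mathcal C)(q,v)+C\eta^4\mathcal E. \tag{5.1}$$

Let $S$ be an independent copy of $h$. By smoothness,

$$\begin{aligned}\tfrac12\|v'\|^2+F(q'+Sv')\le{}&\tfrac12\|v\|^2+F(q+(h+S)v)-h\langle g(h),v\rangle\\&+\tfrac12h^2\|g(h)\|^2-hS\langle g(h+S),g(h)\rangle+\tfrac12h^2S^2\|g(h)\|^2 .\end{aligned}$$

The last term has expectation $O(\eta^4\mathcal E)$. Since $\mathbb P(S_2>t)-\mathbb P(S_1>t)=(t/\eta)e^{-t/\eta}$,

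$$\mathbb E\,h\langle g(h),v\rangle=\mathbb EF(q+S_2v)-\mathbb EF(q+S_1v).$$

Weighting the law of $h$ by $h/\eta$ gives the law of $S_2$, and weighting it by $h^2/(2\eta^2)$ gives that of $S_3$. Hence $\mathbb E\frac12h^2\|g(h)\|^2=\eta^2m_3$, and

$$\mathbb E\,hS\langle g(h+S),g(h)\rangle=\eta^2\mathbb E\langle g(S_4),g(S_2)\rangle\ge\frac{\eta^2}2(m_2+m_4)-3\eta^4\|v\|^2 .$$

Here we used $\mathbb E\|g(S_4)-g(S_2)\|^2\le6\eta^2\|v\|^2$.

Finally, $q'+S_nv'=q+(h+S_n)v-hS_ng(h)$, so $\mathbb E\,m_n(q',v')=m_{n+1}(q,v)+O(\eta^2\mathcal E)$. The terms of order $\eta^2$ add up to

$$\eta^2m_3-\frac{\eta^2}2(m_2+m_4)+\frac{\eta^2}2(m_4-m_3)=\frac{\eta^2}2(m_3-m_2),$$

which proves (5.1).

**Damping.** Write $O^*(X)$ for a quantity bounded by $C(1+h)^CX$. The true step with an exact gradient is

$$q^+=q+\frac{hv}{1+\tau},\qquad v^+=\frac{1-\tau}{1+\tau}v-h\nabla F(q^+).$$

Thus $\|q^+-q'\|\le\varepsilon h^2\|v\|$ and $\|v^+-v'\|=O^*(\varepsilon h\|v\|)$.

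The map $s\mapsto D_F(q,q+sv)$ is $h\|v\|^2$-Lipschitz on $[0,h]$. The last two terms in Lemma 3.1 therefore equal

$$\tfrac12h^2\|g(h)\|^2-D_F(q,q')+O^*(\varepsilon h^2\mathcal E)=\mathcal H(q',v')-\mathcal H(q,v)+O^*(\varepsilon h^2\mathcal E).$$

Convexity gives $\widetilde{\mathcal E}\ge(1-Ch)\mathcal E$. The local Lipschitz constant of $\mathcal C$ at $(q,v)$ is at most $C\eta(\|\nabla F(q)\|+\|v\|)$, so $\mathcal C(q^+,v^+)-\mathcal C(q',v')=O^*(\varepsilon\eta h\mathcal E)$. Combining these facts with Lemma 3.1 and (5.1),

$$\mathbb E\,\Phi^+\le\Phi-(\varepsilon\eta-C\varepsilon\eta^2-C\eta^4)\mathcal E. \tag{5.2}$$

**Noise.** A gradient error $\Delta$ subtracts $\tau\Delta$ from $y^+$ and $v^+$. By unbiasedness and smoothness, the conditional mean of $\mathcal E^++\mathbb EF(q^++S_1v^+)$ increases by at most $C\tau^2\sigma^2$. Each of $\eta^2m_2$ and $\eta^2m_3$ changes by

$$O^*\big(\eta^3\tau\|\Delta\|\sqrt{\mathcal E}+\eta^4\tau^2\|\Delta\|^2\big)=O^*\big(\eta^6\mathcal E+\tau^2\|\Delta\|^2\big).$$

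So (5.2) holds with an extra term $C\bar\tau^2\sigma^2$. Since $\eta\le c_0$ and $\eta^3\le c_0^3\varepsilon$, a small $c_0$ gives

$$\mathbb E\,\Phi^+\le(1-\bar\tau/3)\Phi+C\bar\tau^2\sigma^2 .$$

Iterating proves the first claim. For $\sigma=0$, the sequence $e^{\bar\tau k/3}\Phi_k$ is a nonnegative supermartingale. By Ville's inequality it ever exceeds $\Phi_0/p$ with probability at most $p$. This proves the second claim. ∎

## 6. A Lower Bound for Predetermined Weights

When the weights are known in advance, the instance can be fitted to them. No assumption on the intermediate iterates is then needed.

**Theorem 6.1.** There are absolute constants $c,C$ such that, for all $\kappa$, all $k$ and all $\tau_0,\dots,\tau_{k-1}\in[0,1/2]$, some instance with $y_0=x_0$ satisfies

$$f(x_k)-f(x^*)\ge ce^{-Ck/\kappa}\mathcal E_0 .$$

**Remark 6.2.** By Remark 3.2, the exponent is tight up to a constant factor. The weights may depend on $k$, $L$ and $\mu$, and may far exceed the linear stability limit, which has order $\kappa^{-1/2}$.

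We build $P$ as a sum of *walls*. Each wall is a nonnegative, convex, $\Lambda$-smooth function that vanishes at the origin. It is hit once, and it turns the velocity into new coordinates.

We fix absolute constants in the following order: $T\ge2$, a small $\eta$, a large $M$, and $\Lambda=8(M+1)/\eta^2$. We take $\bar\Lambda=2\Lambda$ and assume for now that $\kappa$ is large. Step $l$ is *long* if $h_l\ge\eta$, and *short* otherwise.

### 6.1. Chaining the Walls

Let $V$ be the span of the coordinates used so far. The construction is *ready at index $m$* if $b=y_m\neq0$ and the following hold.

- **(R1)** The numbers $\zeta_l=\langle q_l,b\rangle/\|b\|^2$ satisfy $0\le\zeta_l\le\zeta_m\le10T$ for $l\le m$.
- **(R2)** For $l\ge m$, all existing walls vanish at $q_{l+1}$ whenever the projections of $y_m,\dots,y_l$ onto $V$ are nonnegative multiples of $b$.

If $\zeta_m\le4T$, the construction stays ready during a force-free flight of duration at most $3T$. Indeed, the velocity shrinks by a factor $1-O(\varepsilon)$, and $\langle q_l,b\rangle/\|b\|^2$ increases monotonically by at most $3T$.

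**Definition 6.3.** Let $r\in\{1,2\}$, and let $u\in\mathbb R^r$ be the all-ones vector. Let $W\ge0$ be convex and $\Lambda$-smooth on $\mathbb R^r$, and vanish on $\{s\le\theta\}$ for some $\theta\ge\zeta_mu$. Let $(s_l,v_l)$ solve (3.1) for $W$, starting from $(s_m,v_m)=(\zeta_mu,u)$. We call $W$ a *bounce* on $[m,n]$ if:

1. $\nabla W(s_{l+1})\ge0$ for $m\le l<n$;
2. $v_n\le0$, $v_n\ne0$, and $s_{n+1}\le\theta$ when $n<k$;
3. the numbers given by $a_m=0$ and $a_{l+1}=(1-\tau_l)a_l-h_l\langle\nabla W(s_{l+1}),v_n\rangle$ satisfy $\sum_{m\le i<l}h_ia_i\le4Ta_l$ for $m\le l\le n$.

Conditions 1 and 2 give $a_{l+1}\ge(1-\tau_l)a_l\ge0$. So condition 3 is automatic when $t_n-t_{m+1}\le2T$.

**Lemma 6.4.** Suppose that the construction is ready at $m$ and that $W$ is a bounce on $[m,n]$. Put $\rho=-\langle u,v_n\rangle/\|u\|^2$ and $D=\prod_{m\le l<n}(1-\tau_l)$. We can add one wall, leaving the trajectory up to index $m$ unchanged, so that the construction is ready at $n$ with $\zeta_n\le4T$, and

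$$\frac{\|y_n\|^2}{\|y_m\|^2}=\frac{\|v_n\|^2/\|u\|^2+D\rho}{1+\rho/D}\ge D\rho. \tag{6.1}$$

The new wall depends only on the direction of $y_m$ and on $r$ new coordinates. The vector $y_n$ lies in the span of these new coordinates.

*Proof.* Put $\lambda=\|u\|\sqrt{\rho/D}$. Identify the span of $b$ and the new coordinates isometrically with $\mathbb R^r\times\mathbb R$, so that $b=\beta(u,\lambda)$ with $\beta>0$. Add the wall $\beta^2W(s/\beta)$, where $s$ is the $\mathbb R^r$-component of the position. By (R1) it vanishes at $q_0,\dots,q_m$.

Ignore the older walls for the moment. The $\mathbb R^r$-components then follow $\beta(s_l,v_l)$, and $y_n=\beta(v_n,D\lambda)$ is orthogonal to $b$. This gives the equality in (6.1). The inequality follows from $\|v_n\|\ge\rho\|u\|$.

Condition 1 gives $\langle y_{l+1},b\rangle\le(1-\tau_l)\langle y_l,b\rangle$. A negative value would stay negative, whereas $\langle y_n,b\rangle=0$. So all these values are nonnegative, and by (R2) the older walls do vanish.

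Next, $\langle y_l,y_n\rangle=\beta^2a_l$ on $[m,n]$, and $\langle q_l,y_n\rangle=0$ for $l\le m$. Condition 3 gives $0\le\langle q_l,y_n\rangle\le4T\langle y_l,y_n\rangle$ on $[m,n]$. Since $4T\varepsilon\le1$, (3.1) shows that $\langle q_l,y_n\rangle$ is nondecreasing. This proves (R1) at $n$.

For (R2) at $n$, the velocities in question project to zero on the old space $V$, so the older walls vanish. Their $\mathbb R^r$-components are nonpositive. As $\theta\ge0$, the inequality $s_{n+1}\le\theta$ persists, and the new wall vanishes too. ∎

### 6.2. Long Steps and the Start

**Lemma 6.5.** Let $r=1$, and let $W\geq0$ be convex and smooth and vanish on $(-\infty,\theta]$, where $\theta\ge0$. Suppose that $\theta<s_j\le\theta+\eta/8$ and $v_j\le-1$. Let $n\ge j$ be the first index with $n=k$ or $s_{n+1}\le\theta$. Then $t_n-t_j\le\eta/4$ and $v_n\le v_j/2$.

*Proof.* We use induction on $l\in[j,n]$. If $t_l-t_j\le\eta/4$, then $W'\ge0$ gives $v_i\le v_j/2$ for $j\le i\le l$. If also $l<n$, then $\theta<s_{l+1}\le s_j-(t_{l+1}-t_j)/2$. Hence $t_{l+1}-t_j\le\eta/4$. ∎

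**Lemma 6.6.** If the construction is ready at $m$ and step $m$ is long, there is a bounce on some $[m,n]$ with $t_n-t_{m+1}\le\eta/4$ and $\|y_n\|^2\ge(M/8)\|y_m\|^2$.

*Proof.* Take $r=1$. We have $s_{m+1}-\zeta_m=h_m(1-\varepsilon\zeta_m)/(1+\tau_m)\ge\eta/2$. Set

$$W(s)=\frac\Lambda2(s-\theta)_+^2,\qquad\theta=s_{m+1}-\frac{M+1-\tau_m}{\Lambda h_m}\ge s_{m+1}-\frac\eta8 .$$

Then $v_{m+1}=-M$. Lemma 6.5 gives a bounce with $\rho\ge M/2$ and $D\ge1/4$. ∎

**Lemma 6.7.** Suppose $t_k\ge1$, and let $j$ be the first index with $t_j\ge1$. There are a first wall and a point $x_0=y_0$ for which the construction is ready at some $n\ge j$, with $t_n-t_j\le\eta/4$, $\zeta_n\le4T$ and $\|y_n\|^2\ge\mathcal E_0/80$.

*Proof.* Start from $(s_0,v_0)=(1/\varepsilon,1)$, and let $W'$ equal a constant $F$ on steps $0,\dots,j-1$. With $D_l=\prod_{i<l}(1-\tau_i)$, this gives $v_l=D_l-F(1-D_l)/\varepsilon$. Choose $F$ so that $v_j=-1$. Since $\varepsilon t_j\le1$, we have $1-D_j\ge\varepsilon t_j/2$, and so $F\le4/t_j$.

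The sequence $v_l$ is nonincreasing and $\varepsilon s_l$ is an average of $v_0,\dots,v_l$. Hence $s_l$ is nonincreasing. Moreover,

$$s_0-s_j\le2t_j,\qquad s_j\ge\tfrac23\Big(\frac1\varepsilon-2-\frac1{2\varepsilon}\Big)\ge1.$$

This motion is therefore produced by $W'(s)=\min\{F,\Lambda(s-\theta)_+\}$ with $\theta=s_j-F/\Lambda\ge0$, and $W(s_0)\le9$. Lemma 6.5 gives $n$, with $\rho\ge1/2$ and $D\ge1/4$.

To check condition 3, note that $a_l$ is proportional to $1-D_l$ for $l\le j$. Thus it is nondecreasing there, and $a_i\le2a_j/t_j$ for $i<j$. So $\sum_{i<l}h_ia_i$ is at most $a_l$ for $l<j$, at most $2a_j$ for $l=j$, and at most $5a_l$ for $j<l\le n$.

Now use the proof of Lemma 6.4 with $y_0=(1,\lambda)$ and $q_0=y_0/\varepsilon$. There is no earlier trajectory to preserve, so $\theta\ge0$ suffices. We obtain $\|y_n\|^2\ge\|y_0\|^2/8$ and $\mathcal E_0=\|y_0\|^2+W(s_0)\le10\|y_0\|^2$. ∎

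### 6.3. Short Steps

Between two consecutive iterates, the potential can rise by order $h_l^2$ without changing any sampled gradient. The next lemma accumulates these rises and then releases them as kinetic energy.

**Lemma 6.8.** There are absolute constants $T,\eta$ and a bounded function $\Psi$ on $[0,T)$ with positive mean such that the following holds. Suppose that the construction is ready at $m$. Suppose that steps $m,\dots,n-1$ are short and start in $[\bar t,\bar t+T)$, with $t_m\le\bar t+\eta$ and $t_n\ge\bar t+T$. Then there is a bounce on $[m,n]$ with

$$\log\frac{\|y_n\|^2}{\|y_m\|^2}\ge\sum_{m\le l<n}h_l^2\,\Psi(t_l-\bar t)-C\varepsilon .$$

*Proof.* All constants in this proof are independent of $\eta$, $M$ and $\Lambda$.

*Reference motion.* Let $\psi=0$ on $(-\infty,0]$, with $\psi''(s)=\min\{s_+,1\}$. Let $\phi''=-\psi'(\phi)$, with $\phi(t)=t$ for $t\le0$. By conservation of energy, $\phi$ rises to a maximum larger than $1$ at some time $t_*$, and $\phi(2t_*-t)=\phi(t)$. Put

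$$T=3t_*+2,\qquad Q(t)=\big(\phi(t-1),\,\phi(t-1-t_*)\big),\qquad W_0(p)=\psi(p^{(1)})+\psi(p^{(2)}).$$

Then $Q''=-\nabla W_0(Q)$, $Q'(0)=u$ and $Q'(T)=-u$, while $Q(0)\le-u$ and $Q(T)\le-u$.

When $Q^{(2)}$ crosses $[\frac18,\frac78]$ upward, its speed exceeds $0.8$, and $Q^{(1)}\ge3\gamma$ for an absolute constant $\gamma>0$. When it crosses downward, $Q^{(1)}\le0$.

Set $\theta=\zeta_mu-Q(0)$, and use the coordinate $p=s-\theta$. Consider (3.1) for $W_0$, possibly with an extra force of size $O(\eta)$. As a discretization of $Q$, it has error $O(\eta h_l)$ in step $l$, since $\varepsilon\le\eta$. The discrete Gronwall inequality gives

$$(p_l,v_l)=(Q,Q')(t_l-\bar t)+O(\eta),\qquad m\le l\le n. \tag{6.2}$$

*Perturbation.* For the trajectory without extra force, let $I$ be the set of upward steps with $\frac14\le p^{(2)}_l<p^{(2)}_{l+1}\le\frac12$. For $l\in I$ put $d_l=p^{(2)}_{l+1}-p^{(2)}_l\ge h_l/2$. Fix a smooth nondecreasing $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

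$$g(s)=\alpha\sum_{l\in I}d_l^2\Big[\Theta\Big(\frac{s-p_l^{(2)}}{d_l}\Big)-\Theta(4s-2)\Big],\qquad U(p)=\Theta\big(p^{(1)}/\gamma-1\big)\,g(p^{(2)}).$$

The function $g$ is supported in $[\frac14,\frac34]$. The intervals traversed by the steps in $I$ have disjoint interiors, so $|g|,|g'|\le C\alpha\eta$ and $|g''|\le C\alpha$.

On the support of $U$, the Hessian of $W_0$ and both entries of its gradient are bounded below by positive constants. For a small absolute $\alpha$, the function $W=W_0+U$ is therefore convex and $2$-smooth, with $\nabla W\ge0$. It vanishes on $\{p\le0\}$, and so it is nonnegative. By (6.2) it is a bounce, with $\rho=1+O(\eta)$ and $D=1-O(\varepsilon)$.

By construction, $\nabla U$ vanishes at all iterates until $p^{(2)}$ first exceeds $1/2$. These iterates are therefore unchanged. It also vanishes on the downward crossing. With $H=\alpha\sum_{l\in I}d_l^2$, a Riemann sum over the upward crossing gives

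$$-\sum_lh_l\langle\nabla U(p_{l+1}),v_l\rangle=H\sum_{l\text{ upward}}4\Theta'(4p^{(2)}_{l+1}-2)\,h_lv_l^{(2)}=H(1+O(\eta)). \tag{6.3}$$

*Energy balance.* The Hessian of $W_0$ is Lipschitz. By Taylor expansion and (6.2), step $l$ changes $W_0(p)+\frac12\|v\|^2$ by

$$h_l^2\Psi_0(t_l-\bar t)-h_l\langle\nabla U(p_{l+1}),v_l\rangle+O(\eta h_l^2+\varepsilon h_l),$$

where

$$\Psi_0=\tfrac12\|\nabla W_0(Q)\|^2-\tfrac12\langle\nabla^2W_0(Q)Q',Q'\rangle=-\tfrac12\frac{d}{dt}\langle\nabla W_0(Q),Q'\rangle .$$

In particular, $\int_0^T\Psi_0=0$.

The total change is $\Delta=\|v_n\|^2/2-1$, and $|\Delta|\le C(\sum h_l^2+\varepsilon)\le C\eta$. By (6.1),

$$\frac{\|y_n\|^2}{\|y_m\|^2}=1+\frac{\Delta+O(\varepsilon)}{2+O(\eta)}.$$

Let $J$ be the time interval in which $Q^{(2)}$ rises from $0.3$ to $0.45$. By (6.2), $H\ge\frac\alpha4\sum_{t_l-\bar t\in J}h_l^2$. Together with (6.3), this proves the claim with $\Psi=\frac12\Psi_0+\frac\alpha{16}\mathbf 1_J-C\eta$. Its mean is positive for small $\eta$. ∎

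### 6.4. Proof of Theorem 6.1

For $f=\frac12x^2$ and $x_0=y_0=1$, we have $x_k\ge\exp(-\sum\tau_l)$. This settles the case of bounded $\kappa$ and the case $\sum\tau_l\le1$.

In the remaining case, let $j$ be as in Lemma 6.7, and let $\bar m$ be the last index with $t_k-t_{\bar m}\ge1$. Then $j\le\bar m$, since otherwise $\sum\tau_l\le\frac12+2\varepsilon\le1$.

Begin with Lemma 6.7. At every later long step with index below $\bar m$, apply Lemma 6.6. Each of these bounces is followed by a possibly empty *run* of short steps, which ends at the next long step or at $\bar m$.

**Runs.** Consider a run that occupies the time interval $[t',t'']$. Given a shift $s\in[0,T)$, apply Lemma 6.8 to each interval $[t'+s+iT,\,t'+s+(i+1)T)$, $i\geq0$, that is contained in $[t',t'']$. The remaining steps of the run have total length at most $3T$, and we leave them force-free.

Extend $\Psi$ periodically, and let $c_1>0$ be its mean. Over the run, $\log\|y\|^2$ changes by at least

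$$\sum_l\big(h_l^2\Psi(t_l-t'-s)-C\varepsilon h_l\big)-C_1,$$

where $C_1$ does not depend on $M$ or $\Lambda$. Averaging over $s$ replaces $\Psi$ by $c_1$. Also, $c_1h^2-C\varepsilon h\ge-C\varepsilon^2$ for all $h$. So for some shift, the run loses at most $C_1$, plus $C\varepsilon^2$ per step.

Choose $M=8e^{C_1}$. Each long step then pays the constant $C_1$ of the run that follows it. We reach a ready index $m\ge\bar m$ with $t_m\le t_{\bar m}+\eta/4$ and

$$\|y_m\|^2\ge ce^{-C\varepsilon^2k}\mathcal E_0. \tag{6.4}$$

**The last wall.** Put $b=y_m$ and $t=t_k-t_m$, so that $t\ge1/2$ and $\varepsilon t\le0.6$. In terms of $s=\langle q,b\rangle/\|b\|^2$, add the wall $\|b\|^2(s-\zeta_m)_+^2/(20t^2)$. By (R1) it does not change the earlier trajectory.

For $l\ge m$, the normalized velocity $v_l=\langle y_l,b\rangle/\|b\|^2$ is at most $1$. Hence $s_l\le\zeta_m+t$, and the total normalized impulse of this wall is at most $0.1$. Thus $v_l\ge0.3$, and by (R2) the older walls vanish. It follows that

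$$s_k\ge(1-\varepsilon t)(\zeta_m+0.3t)\ge\zeta_m+t/10,$$

so $f(x_k)\ge P(q_k)\ge\|b\|^2/2000$.

By Lemma 6.4, walls that are not consecutive depend on orthogonal subspaces. So $P$ is $2\Lambda$-smooth, as required. Since $\varepsilon^2=O(1/\kappa)$, (6.4) completes the proof. ∎

## 7. Conclusions

The hybrid discretization cannot match Nesterov's bound on the Lyapunov function under any choice of weights. For unconstrained Euclidean problems, consider guarantees $\mathcal E_k\le Ke^{-k/N}\mathcal E_0$ that hold for all $k$ with constant probability and from every initial pair, where $K$ is a fixed large constant. The best possible $N$ has order $\kappa^{2/3}$, and Poisson weights attain it. Predetermined weights in $[0,1/2]$ give order $\kappa$, even if only the last iterate counts.

We have not shown that the $\kappa^{2/3}$ lower bound holds from $y_0=x_0$, or when unbounded transient growth is allowed. The best exponent for random weights with constraints or general mirror maps also remains open.
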